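\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Speed Limit for Guarding a Translating Convex Target with Defenders Attached to Its Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Shishika studied a unit-speed Defender that rides on a Target translating at speed $v_T$, against an Attacker of speed $v_A<1-v_T$. We determine how far this bound can be raised when the Defenders are still carried along by the Target but may move anywhere in the plane. We assume point capture, $0<v_T<v_A$, and a compact convex Target with more than one point. The limit is $v_A=\sqrt{1+v_T^2}$. Up to this speed one Defender wins from an open set of initial states, and above it no finite team wins from any state. For every $v_A>1$ and any number of Defenders, we also find the exact winning regions and the Value of the closest-approach game. The Attacker wins if and only if the Target meets an explicit convex set, the sum of a dominance region and a cone. For a segment aligned with the motion and guarded from its rear end, the barrier is given in closed form.
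\end{abstract}

\section{INTRODUCTION}

In the Target Guarding problem of Isaacs \cite{Isaacs}, an Attacker tries to enter a region before it is intercepted. If the region is a convoy or a ship, its motion may carry the Defenders along while leaving the Attacker unaffected. The same dynamics describe ground vehicles that protect a fixed site from an aircraft in a steady wind.

Without such a drift, two cases are well understood. If the Defenders are faster than the Attacker, a convex Target is safe exactly when it avoids the Attacker's dominance region, the set of points that the Attacker can reach first \cite{Isaacs,Dorothy,Lee}. Ivanov and Koshkin \cite{Ivanov} prove this for teams with positive capture radii, allowing equal speeds and discrete-time pursuit. If the Attacker is faster and capture means coincidence, Chernous'ko \cite{Chernousko} showed that it can pass any finite team while staying close to a prescribed line. Slower guards have therefore been studied with a miss-distance payoff \cite{Israeli} or with a positive blocking width \cite{Otte}.

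Flows that act on all players are treated in \cite{Sun}. Das and Shishika \cite{Das} introduced a guarding game in which the drift acts on the Defender alone; see also the sequel \cite{Das2}. As in perimeter defense \cite{Shishika}, their Defender stays on the Target, which is a line segment, and has unit speed relative to it. The analysis in \cite{Das} assumes $v_T<v_A<1-v_T$, so the Defender is faster in every direction.

We ask how large $v_A$ can be made. For a Defender confined to the segment of \cite{Das}, a short argument in Section~\ref{sec:form} shows that every $v_A>1-v_T$ is too large. We therefore keep the attachment and remove the confinement. For $1-v_T<v_A<1+v_T$ the two players' velocity disks then cross, and neither of the classical cases applies. To our knowledge, the guarding game has not been solved in this range.

With point capture in the whole plane and $v_A>\max\{v_T,1-v_T\}$, $v_T>0$, the contributions are:
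(i) the exact winning regions and Value for every compact convex Target with more than one point and any number of Defenders, whenever $v_A>1$;
(ii) the sharp limit $v_A\le\sqrt{1+v_T^2}$ for the Defenders to have any winning state for such a Target; and
(iii) the winning regions for one Defender and an infinite line of any orientation.
The main new ingredient is Lemma~\ref{lem:convex}. It shows that the difference of the squared arrival times is convex in certain directions, which are exactly the directions that the Defenders need. The Attacker's strategy adapts the nested evasion maneuvers of \cite{Chernousko} to a player that is faster in some directions only.

\section{PROBLEM FORMULATION}\label{sec:form}

The Target $\TT\subset\RR^2$ translates with velocity $v_Te$, where $e=(1,0)$. We work in the frame of the Target. The Attacker's position $a$ and the Defenders' positions $d_1,\dots,d_m$ are Lipschitz paths with
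\begin{equation}
\dot a\in K:=\{v:|v+v_Te|\le v_A\},\qquad |\dot d_i|\le1 .
\end{equation}
There are no state constraints. We assume throughout:
\begin{itemize}\setlength{\itemindent}{1em}
\item[\textbf{A1})] $0<v_T<v_A$, as in \cite{Das}.
\item[\textbf{A2})] $v_A+v_T>1$, which reverses the bound of \cite{Das}.
\item[\textbf{A3})] Initially $a\ne d_i$ for every $i$.
\end{itemize}
Capture occurs when $a(t)=d_i(t)$ for some $i$. In the \emph{Game of Kind}, the Attacker wins if it reaches $\TT$ without being captured at or before that moment. The Defenders win all other plays, including infinite ones.

A strategy is a nonanticipative map from the opponent's paths to one's own. A side wins from a state if it has a strategy that wins against every path of the opponent. Our Attacker strategies hold a constant velocity between finitely many switches. They generate a play against any Defender strategy, so the winning claims made for the two sides exclude each other.

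Put
\begin{equation}
\mu:=v_A^2-v_T^2>0,\qquad \kappa:=\frac{1-\mu}{2v_T}.
\end{equation}
The least time $\gamma(x)$ in which the Attacker can make a displacement $x$ is the gauge of $K$. It satisfies
\begin{gather}
\mu\gamma(x)^2-2v_T(e\cdot x)\gamma(x)-|x|^2=0,\label{eq:quad}\\
\gamma(x)=\frac{v_T\,e\cdot x+\sqrt{v_T^2(e\cdot x)^2+\mu|x|^2}}{\mu}.\label{eq:gamma}
\end{gather}
This is the Randers norm of Zermelo navigation \cite{Bao}. It is convex, positively homogeneous and smooth away from $0$. In particular,
\begin{equation}\label{eq:grad}
\nabla\gamma(x)\cdot v\le\gamma(v)\le1\qquad(x\neq0,\ v\in K).
\end{equation}

Under (A1) and (A2), a Defender confined to $\TT=[0,L]\times\{0\}$ loses to every Attacker that starts below the axis. The Attacker first moves to $(L,-\varepsilon)$. If the Defender is then farther than $\varepsilon/\sqrt\mu$ from $(L,0)$, the Attacker goes there. Otherwise it goes to $(0,0)$, which takes time at most $L/(v_A+v_T)+\varepsilon/\sqrt\mu$. For small $\varepsilon$ this is less than the time $L-\varepsilon/\sqrt\mu$ that the Defender needs.

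\subsection{Game of Degree}
Let $t_c\le\infty$ be the capture time. The Attacker minimizes, and the Defenders maximize, the closest approach
\begin{equation}
J=\inf_{0\le t<t_c}\dist(a(t),\TT).
\end{equation}
The game has Value $V$ if the Defenders can guarantee $J\ge V$ and, for each $\varepsilon>0$, the Attacker can guarantee $J\le V+\varepsilon$.

\subsection{Fast Directions and the Attack Region}
Call $v\in K$ a \emph{fast velocity} if $|v|>1$. The positive multiples of fast velocities form the open cone
\begin{equation}
F=\{x:\gamma(x)<|x|\}=\{x:e\cdot x<-\kappa|x|\}.
\end{equation}
By (A1) and (A2), $-e\in F$, so $\kappa<1$. Let $\Gamma:=F+F$. There are two cases.
\begin{itemize}
\item If $\mu\le1$, then $\kappa\ge0$. Hence $\Gamma=F$ is convex, and its closure is $\overline\Gamma=\{x:\gamma(x)\le|x|\}$.
\item If $\mu>1$, then $(0,\pm1)\in F$. Any $x$ is the sum of $x+(0,r)$ and $(0,-r)$, which lie in $F$ for large $r$. Hence $\Gamma=\RR^2$.
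\end{itemize}

For an initial state define
\begin{align}
S&:=\{s:\max\{\gamma(s-a),|s-a|\}<\min_i|s-d_i|\},\\
R&:=S+\Gamma .
\end{align}
Thus $S$ is the dominance region of an Attacker that limits itself to unit speed. We call $R$ the \emph{attack region}. Both sets are open, and $R+\Gamma\subset R$. Also $a\in S\subset R$, because $\Gamma$ contains arbitrarily short vectors.

The Attacker can reach any $s\in S$ uncaptured. It travels straight and takes time $\tau=\max\{\gamma(s-a),|s-a|\}$, so its speed is at most $1$. Capture by Defender $i$ at a time $t\le\tau$ would give $|s-d_i(0)|\le t+(\tau-t)=\tau$, contrary to $s\in S$.

\section{INFINITE LENGTH TARGET}

In this section the Target is a line $\ell=\{s:p\cdot s=\beta\}$ with $|p|=1$. The Attacker starts at distance $H:=\beta-p\cdot a>0$ from it. We call $\ell$ \emph{upstream} if $p\cdot x\le0$ for all $x\in F$. This holds exactly when $\mu\le1$ and the angle between $p$ and $e$ is at most $\arcsin\kappa$.

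\subsection{Defender Strategy}
For a Defender at $d$, compare the squared arrival times:
\begin{equation}\label{eq:f}
\begin{aligned}
f(s;a,d)&:=\gamma(s-a)^2-|s-d|^2\\
&=\Psi(s-a)+\big(|s-a|^2-|s-d|^2\big),
\end{aligned}
\end{equation}
where $\Psi(y):=\gamma(y)^2-|y|^2$. The bracketed term is affine in $s$.

\begin{lemma}\label{lem:convex}
Let $\mu\le1$ and $y\notin\overline\Gamma$. If $x\ne0$ and neither $x$ nor $-x$ lies in $\Gamma$, then the second derivative of $\Psi$ at $y$ in the direction $x$ is positive.
\end{lemma}
\begin{proof}
By homogeneity take $|x|=1$ and $\gamma(y)=1$, so that $|y|<1$. Let $g$ and $g_2$ be the first and second derivatives of $\theta\mapsto\gamma(y+\theta x)$ at $0$. Replacing $x$ by $-x$ if necessary, assume $g\ge0$. We must show that
\[
\Delta:=g^2+g_2-1>0 .
\]
Write $q=v_Te$ and $\sigma=\mu-q\cdot y$. By \eqref{eq:quad},
\[
0<\sigma=\tfrac12(\mu+|y|^2)<\tfrac12(1+\mu).
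\]
Differentiating \eqref{eq:quad} once and twice along $y+\theta x$ gives
\begin{align*}
\sigma g&=(q+y)\cdot x,\\
\sigma g_2&=1+2g\,q\cdot x-\mu g^2=|x-gy|^2 .
\end{align*}
If $g>1$, then $\Delta>0$ because $g_2\ge0$. If $g=1$, then $\sigma\Delta=|x-y|^2>0$.

Let $0\le g<1$. Since $x\notin\Gamma$, we have $2q\cdot x\ge\mu-1$, and so $\sigma g_2\ge(1-g)(1+\mu g)$. Therefore
\begin{align*}
\sigma\Delta&\ge(1-g)\big(1+\mu g-\sigma(1+g)\big)\\
&>(1-g)\big(1+\mu g-\tfrac12(1+\mu)(1+g)\big)\\
&=\tfrac12(1-\mu)(1-g)^2\ge0 .\qedhere
\end{align*}
\end{proof}

The next strategy follows Isaacs' rule of heading for the most threatened point. Lemma~\ref{lem:convex} makes that point unique.

\begin{lemma}\label{lem:guard}
Let $\ell$ be upstream and let $P\subset\ell$ be a closed interval, possibly unbounded. Suppose that initially
\begin{equation}\label{eq:dom}
|s-d|\le\gamma(s-a)\quad\text{for all }s\in P.
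\end{equation}
Then the Defender can maintain \eqref{eq:dom} up to and including the first time that the Attacker reaches $\ell$. If the Attacker arrives in $P$, it is captured.
\end{lemma}
\begin{proof}
Since $\Gamma$ is open, $p\cdot x<0$ on $\Gamma$, so neither direction of $\ell$ lies in $\Gamma$. While $p\cdot a<\beta$, every $s\in\ell$ has $p\cdot(s-a)>0$ and hence $s-a\notin\overline\Gamma$. By Lemma~\ref{lem:convex}, $f(\cdot\,;a,d)$ has positive second derivative along $\ell$.

First let $P$ be bounded. On compact sets of states with $p\cdot a<\beta$, the function $f$ is smooth and uniformly strongly convex on $P$. Its minimizer $s^*(a,d)$ over $P$ is therefore unique and locally Lipschitz. Put $\gamma^*=\gamma(s^*-a)>0$ and use the feedback
\begin{equation}\label{eq:feedback}
\dot d=\frac{s^*-d}{\gamma^*}.
\end{equation}
The right side is locally Lipschitz and grows at most linearly in $d$. So \eqref{eq:feedback} has a unique solution until the Attacker reaches $\ell$. Let $M=f(s^*;a,d)$. The envelope theorem and \eqref{eq:grad} give, almost everywhere,
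\begin{align*}
\dot M&=-2\gamma^*\,\nabla\gamma(s^*-a)\cdot\dot a+2(s^*-d)\cdot\dot d\\
&\ge-2\gamma^*+\frac{2|s^*-d|^2}{\gamma^*}=-\frac{2M}{\gamma^*}.
\end{align*}
Since $M(0)\ge0$, we have $M\ge0$ throughout. This is \eqref{eq:dom}, and it also shows that $|\dot d|\le1$. By continuity \eqref{eq:dom} holds at the arrival time, after which the Defender may rest.

If $P$ is unbounded, exhaust it by bounded closed intervals $P_1\subset P_2\subset\cdots$. Let $d^j(t)$ be the response for $P_j$. Fix a free ultrafilter on the positive integers, and let $d(t)$ be the limit of $d^j(t)$ along it. The limit exists because $|d^j(t)-d(0)|\le t$. It is $1$-Lipschitz in $t$, depends only on the Attacker's path up to time $t$, and satisfies \eqref{eq:dom} on every $P_j$.

Finally, if the Attacker arrives at $s\in P$, then \eqref{eq:dom} gives $|s-d|\le\gamma(0)=0$.
\end{proof}

\subsection{Attacker Strategy}
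For a unit vector $n$, the maximum of $n\cdot v$ over $K$ is
\[
h(n)=v_A-v_T\,e\cdot n,
\]
attained at $v(n)=v_An-v_Te$. The set $N:=\{n:h(n)>1\}$ is an open connected subset of the unit circle, and it contains $-e$.

\begin{lemma}\label{lem:turn}
Fix a compact set $N_0\subset N$, a number $0<\alpha\le1$ and a fast velocity $v$. There is a constant $C$ with the following property. Suppose that $\rho=|a-d|>0$ and $n\cdot(a-d)\ge\alpha\rho$ for some $n\in N_0$. Then there is an open-loop maneuver of duration at most $C\rho$, made of at most $C$ legs with fast velocities, such that an Attacker who performs it and then holds $v$ always has $|a-d|\ge\alpha\rho$.
\end{lemma}
\begin{proof}
The vector $n_*=v/|v|$ lies in $N$. Choose a compact connected $N_1\subset N$ containing $N_0$ and $n_*$, and $\delta>0$ with $h\ge1+2\delta$ on $N_1$. Join $n$ to $n_*$ by a chain $n=n_0,\dots,n_k=n_*$ in $N_1$ with steps of length at most $\delta/(v_A+v_T)$. The number $k$ can be bounded independently of $n$.

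Write $z=a-d$. While the Attacker uses the fast velocity $v(n_j)$, both $n_j\cdot z$ and $n_{j+1}\cdot z$ grow at rate at least $\delta$. For $j=0,\dots,k-1$, let it use $v(n_j)$ for time $2\rho_j/\delta$, where
\[
\rho_j=\rho\,\big(1+2(1+v_A+v_T)/\delta\big)^j .
\]
Suppose that leg $j$ starts with $|z|\le\rho_j$ and $n_j\cdot z\ge\alpha\rho$. The second inequality persists during the leg. At its end $|z|\le\rho_{j+1}$ and $n_{j+1}\cdot z\ge-\rho_j+2\rho_j\ge\alpha\rho$. By induction $|z|\ge\alpha\rho$ during the maneuver, which ends with $n_*\cdot z\ge\alpha\rho$. Afterwards $n_*\cdot z$ grows at rate at least $|v|-1>0$.
\end{proof}

The maneuver itself uses only fast velocities. This allows it to be nested, as in \cite{Chernousko}.

\begin{lemma}\label{lem:track}
Let $v_A>1$, let $v$ be a fast velocity, and let $\tau,\varepsilon>0$. From any state satisfying (A3), the Attacker can avoid capture and keep $|a(t)-a(0)-tv|\le\varepsilon$ for $0\le t\le\tau$, using finitely many switches.
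\end{lemma}
\begin{proof}
Since $v_A>1$, the open set $N$ contains the closed half-circle $\{e\cdot n\le0\}$. It therefore contains a compact arc $N_0$ of length greater than $\pi$. So there is $\alpha\in(0,1]$ such that every $z$ has $n\cdot z\ge\alpha|z|$ for some $n\in N_0$. Hence Lemma~\ref{lem:turn} applies to every relative position, with one constant $C=C(v)$.

We prove the claim for all $v$, $\tau$ and $\varepsilon$ by induction on $m$. The case $m=0$ is trivial. For $m\ge1$ choose $0<\rho<|a(0)-d_m(0)|$ with $2v_AC\rho\le\varepsilon/2$. Let a virtual point $b$ start at $a(0)$ with velocity $v$. If $|b-d_m|$ falls to $\rho$, it performs the maneuver of Lemma~\ref{lem:turn} once and then holds $v$. Its path has at most $C+2$ legs, all with fast velocities. Since $K$ has diameter $2v_A$,
\[
|b-d_m|\ge\alpha\rho,\qquad |b(t)-a(0)-tv|\le\varepsilon/2 .
\]

At the start of each leg, the Attacker begins the inductive strategy against $d_1,\dots,d_{m-1}$ from its current position. It uses the velocity of that leg, the horizon $\tau$ and the tolerance $\min\{\varepsilon,\alpha\rho\}/(2C+4)$, and it follows this strategy until the leg ends. These $m-1$ Defenders never capture it. The errors add up to $|a-b|\le\min\{\varepsilon,\alpha\rho\}/2$. Thus $a\ne d_m$, and the required bound holds.
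\end{proof}

\subsection{Winning Regions}

\begin{theorem}[Infinite-Length Target]\label{thm:inf}
Assume (A1)--(A3), and let the Target be $\ell$.
\begin{itemize}
\item[(a)] If $\ell$ is upstream, the Defenders win if and only if $S\cap\ell=\emptyset$. In that case at most two of them are needed.
\item[(b)] If $\ell$ is not upstream and $v_A>1$, the Attacker wins from every state.
\item[(c)] Let $\ell$ not be upstream, $v_A\le1$, $m=1$ and $z_0=a-d_1$. The Defender wins if and only if both of the following hold. First, $n\cdot z_0\le0$ for all $n\in N$. Second, for each $v\in K$ with $p\cdot v>0$ there is $t\in(0,H/(p\cdot v)]$ with $|z_0+tv|\le t$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) If $S$ meets $\ell$, the Attacker wins by a straight run. Suppose that it does not. On $\ell$ we have $\gamma(s-a)>|s-a|$, so $S\cap\ell$ is the intersection of the sets
\[
O_i=\{s\in\ell:f(s;a,d_i)<0\}.
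\]
These are open intervals, since $f$ is convex along $\ell$. Their intersection is empty, so either one of them is empty or two nonempty ones are disjoint. In the first case that Defender applies Lemma~\ref{lem:guard} with $P=\ell$. In the second, a point between the two intervals splits $\ell$ into two closed half-lines. Each of the two Defenders applies Lemma~\ref{lem:guard} to the half-line that misses its own interval.

(b) Some fast velocity $v$ has $p\cdot v>0$. The Attacker crosses $\ell$ by following $v$ as in Lemma~\ref{lem:track}.

(c) If $n\cdot z_0>0$ for some $n\in N$, the Attacker wins by Lemma~\ref{lem:turn}, with $N_0=\{n\}$ and a fast $v$ such that $p\cdot v>0$. If the second condition fails for some $v$, the straight run with that velocity cannot be intercepted.

Suppose that both conditions hold. We use parallel pursuit in the form of a resolving function \cite{Chikrii}. By the first condition and continuity, $h(n)\le1$ whenever $n\cdot z_0\ge0$. Comparing support functions gives
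\[
K\subset\{u-\lambda z_0:|u|\le1,\ \lambda\ge0\}.
\]
Hence $\lambda(v):=\max\{\lambda:|v+\lambda z_0|\le1\}$ is defined, continuous and nonnegative on $K$. The second condition gives $H\lambda(v)\ge p\cdot v$ for all $v\in K$. The Defender plays $\dot d_1=\dot a+\lambda(\dot a)z_0$. With $\Lambda(t)=\int_0^t\lambda(\dot a)$, we obtain
\[
a-d_1=(1-\Lambda)z_0,\qquad p\cdot(a-a(0))\le H\Lambda .
\]
Capture therefore occurs no later than arrival at $\ell$.
\end{proof}

\section{FINITE LENGTH TARGET}

Now let $\TT$ be compact and convex, with more than one point. To use Theorem~\ref{thm:inf}(a), we need a line that separates $\TT$ from the attack region.

\begin{lemma}\label{lem:R}
The attack region $R$ is convex.
\end{lemma}
\begin{proof}
If $\mu>1$, then $R=\RR^2$. Let $\mu\le1$ and $\Psi_+=\max\{\Psi,0\}$. Consider a line neither of whose directions lies in $\Gamma$. On it, $\Psi_+$ vanishes exactly on the intersection with $\overline\Gamma$, which is a closed interval or empty. By Lemma~\ref{lem:convex}, $\Psi_+$ is convex on each component of the rest of the line. A nonnegative convex function on a half-line that vanishes at the endpoint is nondecreasing away from that endpoint. So $\Psi_+$ is convex on the whole line.

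The set $S$ is defined by the inequalities
\[
\Psi_+(s-a)+\big(|s-a|^2-|s-d_i|^2\big)<0,\quad i=1,\dots,m.
\]
Take $s,s'\in S$. If neither $s'-s$ nor $s-s'$ lies in $\Gamma$, the convexity just proved gives $[s,s']\subset S$. If, say, $s'-s\in\Gamma$, then $[s,s']\subset\{s\}\cup(s+\Gamma)$. In both cases $[s,s']\subset R$. For $x,x'\in\Gamma$ it follows that
\[
[s+x,s'+x']\subset[s,s']+\Gamma\subset R .\qedhere
\]
\end{proof}

\begin{theorem}[Finite-Length Target]\label{thm:fin}
Assume (A1), (A3) and $v_A>1$. Let $\TT$ be compact and convex with more than one point, and let $m\ge1$. The Attacker wins if and only if $\TT\cap R\ne\emptyset$. The Value of the Game of Degree is
\begin{equation}
V=\dist(\TT,R).
\end{equation}
If the Defenders win, at most two of them are needed to secure $V$.
\end{theorem}
\begin{proof}
Every $s\in R$ can be written as $s=s_0+x_1+x_2$ with $s_0\in S$ and $x_1,x_2\in F$. The Attacker reaches $s_0$ by a straight run. By Lemma~\ref{lem:track} it can then follow the legs $x_1$ and $x_2$ as closely as it wishes. So it can guarantee $J\le\dist(\TT,R)+\varepsilon$.

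Suppose that $\TT$ meets $R$. As $R$ is open, $\TT\cap R$ contains a segment $I$ of positive length. Let $s$ be its midpoint. Since $S$ and $F$ are open, we may perturb $s_0$ and $x_2$, keeping their sum, so that $x_2$ is not parallel to $I$. The route from $s_0$ with legs $x_1$ and $2x_2$ crosses $I$ transversally at $s$. Any continuous path that follows this route closely enough meets $I$, so the Attacker wins.

Suppose that $\TT\cap R=\emptyset$. Then $\mu\le1$. By Lemma~\ref{lem:R} and the separation theorem, there are a unit vector $p$ and a number $\beta$ with
\begin{align*}
R&\subset\{s:p\cdot s<\beta\},\\
\TT&\subset\{s:p\cdot s\ge\beta+\dist(\TT,R)\}.
\end{align*}
The line $p\cdot s=\beta$ is upstream because $a+\Gamma\subset R$, and it misses $S$. By Theorem~\ref{thm:inf}(a), at most two Defenders keep $p\cdot a<\beta$ until capture. They win, and $J\ge\dist(\TT,R)$.
\end{proof}

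The Defenders' half of this proof does not use $v_A>1$, but the equivalence fails for every $v_A\le1$ allowed by (A1) and (A2). Indeed, let $v_A\le1$ and $z_0=\rho e$. The function $\lambda$ in the proof of Theorem~\ref{thm:inf}(c) satisfies
\[
\rho\lambda(v)=-v_x+\sqrt{1-v_y^2}\ge v_T\qquad(v\in K).
\]
Parallel pursuit then captures within time $\rho/v_T$. If $a\in(\TT-\Gamma)\setminus\TT$ and $\rho$ is small, the Defender wins although $\TT$ meets $R$.

\begin{theorem}[Speed Limit]\label{thm:limit}
Assume (A1)--(A3), and let $\TT$ be compact and convex with more than one point. Let $x_0$ be the least first coordinate of a point of $\TT$. Write $a=(x_A,y_A)$ and $d_1=(x_D,y_D)$.
\begin{itemize}
\item[(a)] If $v_A\le\sqrt{1+v_T^2}$, the first Defender alone wins whenever
\begin{equation}\label{eq:astern}
x_0-x_A>\max\Big\{|x_0-x_D|,\ \frac{|y_A-y_D|}{v_T}\Big\}.
\end{equation}
\item[(b)] If $v_A>\sqrt{1+v_T^2}$, the Attacker wins from every state against any finite number of Defenders.
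\item[(c)] For fixed initial positions of the Defenders, the set of winning starting points of the Attacker is bounded if $v_A<1$ and unbounded if $v_A>1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Here $\mu\le1$, so the line $\ell=\{e\cdot s=x_0\}$ is upstream, and $H=x_0-x_A$. For $s\in\ell$, formula \eqref{eq:gamma} gives $\gamma(s-a)\ge|s-a|+v_TH$. By \eqref{eq:astern},
\[
|s-d_1|\le|s-a|+|y_A-y_D|\le\gamma(s-a).
\]
Theorem~\ref{thm:inf}(a) applies, and the Attacker must reach $\ell$ in order to reach $\TT$.

(b) Here $v_A>1$ and $R=\RR^2$, so Theorem~\ref{thm:fin} applies.

(c) If $v_A>1$, Theorem~\ref{thm:fin} shows that the Attacker wins from every point of $\TT-\Gamma$ not occupied by a Defender.

Let $v_A<1$. Choose $\varepsilon>0$ with $w:=v_A\sqrt{1+\varepsilon^2}<1$, and enclose $\TT$ in a rhombus $Q=\{(x,y):|x|/\varepsilon+|y|\le r\}$. Outside the interior of $Q$ define
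\[
\Pi(x,y)=\big(\varepsilon(r-|\bar y|)\sgn x,\ \bar y\big),
\]
where $\bar y$ is the point of $[-r,r]$ nearest to $y$. The map $\Pi$ fixes $\partial Q$. It is continuous, because $x=0$ forces $|\bar y|=r$. Since $|\dot y_A|\le v_A$, the point $\Pi(a)$ has speed at most $w$ until the Attacker reaches $Q$.

The first Defender copies the velocity of $\Pi(a)$ and adds a velocity of size $1-w$ toward it. It joins $\Pi(a)$ by time $t_0=\max_{s\in Q}|s-d_1|/(1-w)$ and then stays with it. An Attacker that starts farther than $(v_A+v_T)t_0$ from $Q$ is therefore captured if it reaches $Q$.
\end{proof}

Reducing $v_A$ only shrinks $K$, so part (a) also holds for $v_A\le1-v_T$.

\section{EXAMPLES}

We return to the Target of \cite{Das}, $\TT=[0,L]\times\{0\}$, and take $1<v_A\le\sqrt{1+v_T^2}$ with (A1) in force.

\subsection{Arbitrary Defender Positions}
Since $-e\in\Gamma$, the segment meets $R$ exactly when its rear end $0$ lies in $R$. The winner thus does not depend on $L$. The condition $0\in R$ says that $S$ meets the forward wedge $-\Gamma$, whose edges have directions
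\[
b_\pm=\big(\kappa,\pm\sqrt{1-\kappa^2}\big).
\]
This holds if $a\in-\overline\Gamma$. Now let $a\notin-\overline\Gamma$. The set $S$ is open, and by the triangle inequality it is star-shaped about $a$. So it meets the wedge if and only if it meets an edge. Points $s$ of the edges have $s-a\notin\overline\Gamma$. The Attacker therefore wins if and only if
\begin{equation}\label{eq:edge}
\gamma(rb_\pm-a)<\min_i|rb_\pm-d_i|
\end{equation}
for some $r>0$ and some sign.

\subsection{One Defender at the Rear End}
Let $m=1$ and $d_1=0$. Then \eqref{eq:edge} says that $a/r$ lies in the open disk of radius $v_A$ centered at $b_\pm+v_Te$. These centers have norm
\[
\omega=\sqrt{2+2v_T^2-v_A^2}\ \ge v_A .
\]
Each center lies inside the wedge, and each disk contains the corresponding $b_\pm$. So the wedge and the cones over the two disks form one sector. The Attacker wins if and only if the angle between $a$ and $e$ is less than
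\begin{equation}
\theta^*=\arccos\frac{\kappa+v_T}{\omega}+\arcsin\frac{v_A}{\omega}.
\end{equation}
The barrier consists of the two rays at angles $\pm\theta^*$.

For $v_T=1$ and $v_A=1.2$ we get $\kappa=0.28$, $\omega=1.6$ and $\theta^*\approx85.5^\circ$. The Defender stops every Attacker that starts level with it or behind it, although $v_A+v_T=2.2$. A distant Attacker at an angle below $\theta^*$ wins, even though the Defender could reach every point of the Target first. The classical dominance test thus gives the wrong answer here.

At the limit $v_A=\sqrt{1+v_T^2}$ we get $\theta^*=\pi-\arctan v_T$. The Defender still wins on a cone of half-angle $\arctan v_T$. By Theorem~\ref{thm:limit}(b), any further increase of $v_A$ removes this whole cone.

\section{CONCLUSIONS}
Defenders that are carried by a translating compact convex Target, and are otherwise free in the plane, can guard it from some states exactly when $v_A^2\le1+v_T^2$. This assumes point capture, $0<v_T<v_A$ and a Target with more than one point. Adding Defenders does not move the limit. For $v_A>1$, the convex set $S+\Gamma$ determines both the winner and the Value.

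For $1-v_T<v_A\le1$ we have solved the infinite line with one Defender, but we have not found the barrier for a finite Target. The evasion strategy may pass very close to the Defenders, so positive capture radii also require a separate analysis.

\end{document}
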